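# Provably optimal decision trees on sampled data: removing tree size and depth from the exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

The known exact algorithm for the optimal decision tree (ODT) problem with $K$ hypersurface splits takes $O(N^{GK+1})$ time, where $N$ is the number of data points and $G$ is the number of parameters of one split. Branch-and-bound solvers for axis-parallel trees run much faster than enumeration in practice, but to our knowledge no theorem quantifies this gain.

We give one deterministic algorithm for size- and depth-constrained trees with axis-parallel, hyperplane, hypersurface or mixed splitting rules. It returns an exactly optimal tree on *every* input. On independent samples from a *regular* distribution, its expected running time is $O(N)$ for axis-parallel rules and $\tilde O(N^{(G+1)/3})$ when $G\ge2$. The exponent depends on neither the size nor the depth of the tree.

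We also prove that almost every noisy distribution with density bounded above and below is regular for axis-parallel and hyperplane regression trees. The same holds for size-penalized axis-parallel classification trees and hyperplane decision lists. Noisy labelings by hypersurface trees in general position are regular as well.

## 1 Introduction

Greedy methods such as CART (Breiman et al., 1984) optimize one split at a time, so a larger tree costs only a few more passes over the data. Optimal methods, studied intensively since Bertsimas and Dunn (2017), optimize all splits jointly, and in their known bounds the tree enters the *exponent*. He (2025a) derives exact algorithms for arbitrary splitting rules and obtains $O(N^{GK+1})$ time for $K$ hypersurface splits. That work leaves three questions open:

1. Is the actual cost of the problem far below this bound?
2. Can a bounding technique be *proved* effective?
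3. Does the depth-constrained problem factorize into independent subproblems?

We answer these questions for data sampled from a distribution. Below, $D$ is the dimension and $\tilde O$ hides powers of $\log N$.

| Splitting rules | Enumeration (worst case) | This paper (expected, regular distributions) |
|---|---|---|
| Axis-parallel | $O(N^{K+1})$ | $O(N)$ |
| Lines in the plane | $O(N^{2K+1})$ | $\tilde O(N)$ |
| Hyperplanes, $D\ge2$ | $O(N^{DK+1})$ | $\tilde O(N^{(D+1)/3})$ |
| Hypersurfaces, $G\ge2$ | $O(N^{GK+1})$ | $\tilde O(N^{(G+1)/3})$ |

An optimal axis-parallel tree of any fixed depth is thus found, and proved optimal, asymptotically faster than the data can be sorted by comparisons. An optimal hypersurface tree costs less than listing the roughly $N^G$ candidates for a single greedy split. Our contributions are as follows.

- **A factorized bound**: In Section 4, we bound the objective over a box of trees by a sum of independent single-split problems. This gives an algorithm that is exact without any assumption on the data.
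- **Regularity of almost every distribution**: In Section 5, we identify the geometry needed for speed. We prove that it holds after an arbitrarily small random perturbation in the cases listed in the abstract. The distribution need not be smooth, and the labels need not come from a tree.
- **An isolation lemma and the complexity theorem**: In Section 6, we show that label noise leaves only polylogarithmically many nearly optimal boxes at each scale. This yields the main result, Theorem 11.

These are average-case results. The hidden constants depend on the distribution and grow at least exponentially with $GK$. For curved rules, and for hyperplane classification trees other than decision lists, a nondegeneracy condition remains a hypothesis outside the setting of Theorem 5.

Section 2 discusses earlier work, Section 3 defines the problem, and Section 7 concludes.

## 2 What makes a bounding technique effective?

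**Existing guarantees.** The $O(N^{GK+1})$ bound is due to He (2025a,b), building on He and Little (2025). For axis-parallel trees of depth $d$, the usual recursion takes about $(ND)^d$ time. Dynamic programming over boxes finds a smallest consistent tree in $O(DN^{2D+1})$ time (Kobourov et al., 2025).

Practical solvers add bounds based on the data points whose branch is still undecided. Examples are the similarity bound (Demirović et al., 2022), Quant-BnB (Mazumder et al., 2022), ConTree (Brita et al., 2025) and CEDAR (Heredia Galleguillos et al., 2026). The last paper proves that the error of its bound is at most linear in the number of undecided points. The closest algorithm to ours is that of Hua et al. (2022), which also branches on boxes of split parameters and sets aside points whose leaf is determined.

**Two obstacles.** The following motivation is not used in the proofs. In a box of side $\delta$, about $N\delta$ points are undecided. If the risk is quadratic near its minimum, an error of order $N\delta$ retains every box within distance $\sqrt\delta$ of it. There are $\delta^{-GK/2}$ such boxes. This is the *cluster problem* of global optimization, and its known remedy is a bound with second-order error (Du and Kearfott, 1994). The ODT objective has no derivatives from which to build one. We use instead the fact that only about $N\delta^2$ points are undecided at *two* splits.

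The second obstacle appears at scale $N^{-1/3}$, below which sampling noise dominates the curvature of the risk (Kim and Pollard, 1990). An exact algorithm must continue down to scale $1/N$. We show that the noise itself separates the candidates there. The principle that randomness isolates optima goes back to Mulmuley et al. (1987) and Beier and Vöcking (2006). Grill et al. (2018) exploit the scarcity of near-maximizers of one-dimensional Brownian motion.

## 3 Notations and problem definition

The data are pairs $(x_i,y_i)$, $i\le N$, with $x_i\in\Omega=[0,1]^D$. Labels and leaf values lie in $\{0,1\}$ for *classification* and in $[0,1]$ for *regression*. We write $|\cdot|$ for the maximum norm and count arithmetic operations on real numbers.

A *splitting rule* is a polynomial $h$. It sends $x$ left if $h(x)\ge0$ and right otherwise. Every rule that we use has the form
$$h_w=\psi_0+\langle w,\psi\rangle,\qquad \psi=(\psi_1,\dots,\psi_g),\quad w\in[-1,1]^g .$$

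- For an *axis-parallel* rule, $\psi_0$ is a coordinate, $g=1$ and $\psi_1=1$.
- A rule of *type $M\ge1$* is a nonzero polynomial of degree at most $M$, divided by its largest absolute coefficient. Then $\psi_0$ is a signed monomial, $\psi$ lists the other monomials, and $g=\binom{D+M}{D}-1$. Type 1 gives hyperplanes.

We call $(\psi_0,\psi)$ a *chart*, and $G$ is the largest $g$ in use. On $\Omega$ we have $|h_w-h_{w'}|\le G|w-w'|$.

A *search space* $\mathcal S$ consists of all trees whose shape belongs to a given finite list. A shape is a binary tree with at most $K$ branch nodes and a rule type at each of them. We write $\mathcal S(K,d)$ for all trees of one rule type with at most $K$ splits and depth at most $d$. A *chain*, or decision list, is a tree in which every branch node has a leaf child.

For a fixed $\lambda\ge0$, the ODT problem is to minimize
$$E(T)=\sum_{i=1}^N\big(T(x_i)-y_i\big)^2+\lambda N|T|$$
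over $\mathcal S$, where $|T|$ is the number of splits. For classification this is the 0-1 loss. For regression on binary labels it is the Gini criterion. We denote the minimum by $\mathrm{OPT}$.

A *skeleton* $\sigma$ is a shape with a chart at each branch node and, for classification, a label at each leaf. There are finitely many skeletons. The rules of $\sigma$ are given by $\theta=(\theta_j)_j\in[-1,1]^n$, with one block $\theta_j$ per branch node and $n\le GK$. We write $L(\theta)$ for the objective of this tree, with leaf values chosen optimally in regression. The function $L$ takes finitely many values, so its minima are attained.

## 4 Algorithmic foundation

### 4.1 Cells and three kinds of data points

Let $k_{\max}=\lceil\log_2N\rceil+1$. A *cell* of level $k\le k_{\max}$ is a skeleton together with a closed dyadic cube $B=\prod_jB_j\subseteq[-1,1]^n$ of side $\delta=2^{1-k}$. Its centre is $\theta^B$. Note that $\delta>1/(2N)$.

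Node $j$ is *undecided* for $x$ if the rules in $B_j$ do not all send $x$ the same way. This can be tested in constant time, and it implies $|h_{\theta^B_j}(x)|\le G\delta$. Send $x$ down the tree, following both branches at undecided nodes. We call $x$

- *settled* if it meets no undecided node;
- *simple at $j$* if $j$ is the only undecided node that it meets;
- *tangled* otherwise.

A tangled point is undecided at two nodes, one of which is an ancestor of the other. Let $u$ count the unsettled points, $u_2$ the tangled points, and $N_\ell$ the settled points of leaf $\ell$.

Settled points stay settled in subcells. A cell therefore stores only its unsettled points and, for each leaf, the count, sum and sum of squares of the settled labels.

### 4.2 The factorized bound

Give leaf $\ell$ a reference value $c^B_\ell$. In classification this is its label. In regression it is the mean of its settled labels, or $0$ if there are none. All losses in this subsection use the reference values.

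Let $\mathit{base}$ be the loss of the settled points plus the size penalty. Put $\kappa=\sum_\ell u^2/(N_\ell+u)$ in regression, with $0/0=0$, and $\kappa=0$ in classification.

Each factor $B_j$ is now subdivided *separately* into cubes of side $\delta2^{-s}$, where $s=\min\big(k,\lceil(k_{\max}-k)/2\rceil\big)$. Since $N\delta\le2^{k_{\max}-k}<2N\delta$, we have
$$N\delta\,2^{-s}\le N\delta^2+\sqrt{N\delta},\qquad 2^s\le2\min\big(1/\delta,\sqrt{N\delta}\big).\tag{1}$$
For such a subcube $B'\subseteq B_j$, consider the points that are simple at $j$. Let $f_j(B')$ be the loss of those decided by $B'$, and let $v_j(B')$ be the number of the others. Define
$$\begin{aligned}
\mathit{lb}(B)&=\mathit{base}+\sum_j\min_{B'}f_j(B')-\kappa,\\
\mathit{ub}(B)&=\mathit{base}+\sum_j\min_{B'}\big(f_j(B')+v_j(B')\big)+u_2,
\end{aligned}$$
and $\mathit{gap}(B)=\mathit{ub}(B)-\mathit{lb}(B)$. Approximating one split by subdividing its parameter space is a standard device; compare Matheny and Phillips (2021).

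**Lemma 1** (Factorized bound). *Every cell satisfies $\mathit{lb}(B)\le\min_BL\le\mathit{ub}(B)$ and*
$$\mathit{gap}(B)\le\kappa+u_2+\sum_j\max_{B'}v_j(B')\le(K+2)u.$$
*Both bounds can be computed in $O\big(2^{sG}+u(s+1)2^{s(G-1)}\big)$ time.*

**Proof.** Let $\theta\in B$, and let $B'_j$ be a subcube containing $\theta_j$. The loss of a point that is simple at $j$ depends only on $\theta_j$, and each loss lies in $[0,1]$. Hence the objective at the reference values exceeds $\mathit{base}+\sum_jf_j(B'_j)$ by an amount between $0$ and $u_2+\sum_jv_j(B'_j)$. The subcubes can be chosen independently for different $j$, which proves the upper bound.

For the lower bound in regression, suppose that leaf $\ell$ receives $u'\le u$ unsettled points. Replacing $c_\ell^B$ by the leaf mean gains $\big(\sum(y_i-c^B_\ell)\big)^2/(N_\ell+u')$, where the sum runs over the leaf. The settled points contribute zero to this sum. The gain is therefore at most $u'^2/(N_\ell+u')\le u^2/(N_\ell+u)$, and the total gain is at most $\kappa$. The bounds on the gap follow from the definitions and $\kappa\le(K+1)u$.

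To compute $f_j$ and $v_j$, halve $B_j$ recursively, passing down the accumulated loss and the undecided points. A point $x$ is undecided only in cubes that meet the hyperplane $\{w:h_w(x)=0\}$. There are $O(2^{i(G-1)})$ such cubes at depth $i$. Summing over $i\le s$ gives the running time. ∎

### 4.3 The algorithm

Let $\mathit{roots}$ list the cells of level zero, and let $\mathit{halves}(B)$ list the $2^n$ children of $B$. The function $\mathit{solve}(B)$ finds the best tree in $B$ exhaustively. For each node it lists, by linear programming, the $O((u+1)^G)$ ways in which $B_j$ can split the unsettled points. It then tries all combinations, in $(u+2)^{O(GK)}$ time. The algorithm is
$$\begin{aligned}
\mathit{thin}(\mathit{Bs})&=\big[B\mid B\leftarrow\mathit{Bs},\ \mathit{lb}(B)\le\min\nolimits_{B'\in \mathit{Bs}}\mathit{ub}(B')\big],\\
Q_0&=\mathit{thin}(\mathit{roots}),\\
Q_{k+1}&=\mathit{thin}\big[B'\mid B\leftarrow Q_k,\ B'\leftarrow\mathit{halves}(B)\big],\\
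\mathit{odt}&=\mathit{min}_E\big[\mathit{solve}(B)\mid B\leftarrow Q_{k_{\max}}\big].
\end{aligned}$$
Here $\mathit{min}_E$ selects a tree of least objective. Cells passed to $\mathit{thin}$ are *candidates*, and those it returns are *survivors*.

**Theorem 2** (Exactness). *On every input, $\mathit{odt}$ returns an optimal tree in $N^{O(GK)}$ time. If all candidates of a level have gap at most $e$, then every survivor $B$ of that level satisfies $\min_BL\le\mathrm{OPT}+2e$.*

**Proof.** Every upper bound is at least $\mathrm{OPT}$. A candidate $B^*$ containing an optimal tree has $\mathit{lb}(B^*)\le\mathrm{OPT}$, so it survives. By induction there is such a survivor at every level, and $\mathit{solve}$ finds an optimum in the last one. For any survivor $B$,
$$\min_BL\le\mathit{lb}(B)+e\le\mathit{ub}(B^*)+e\le\mathrm{OPT}+2e.$$
There are $O(N^{GK})$ cells in total, which gives the time bound. ∎

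The algorithm uses no knowledge of the distribution. It also factorizes the depth-constrained problem. Each of its $O(\log N)$ rounds consists of independent single-split tasks, one for each candidate and branch node, followed by sums and one global minimum.

## 5 Geometric foundation

From now on, $C$ denotes a constant that may change from line to line and never depends on $N$.

### 5.1 Nondegenerate trees

**Definition** (Witness). An interior point $x$ of $\Omega$ is a *witness* of node $j$ if three conditions hold. The rule of $j$ is the first on the path of $x$ to vanish at $x$. No further rule vanishes when $x$ is sent down either child of $j$. The two leaves so reached have different values.

**Definition** (Nondegenerate tree). A tree is *nondegenerate* if it satisfies the following.

- **(N1)** Each rule has nonzero gradient at its zeros in $\Omega$. Where a rule and one of its ancestors both vanish in $\Omega$, their gradients are linearly independent.
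- **(N2)** No leaf is *null*, that is, of volume zero.
- **(N3)** For each branch node, the vectors $\psi(x)$ of its witnesses span $\mathbb R^g$.

Condition (N3) says that each rule is determined by the part of it that separates different predictions.

**Lemma 3** (Linear rules). *For axis-parallel and hyperplane rules, (N2) implies (N1), and (N3) holds if every node has a witness. If (N2) holds and all leaf values are distinct, then every node has a witness.*

**Proof.** By (N2), each hyperplane passes through the interior of the convex region of its node. It therefore differs from the hyperplanes of its ancestors. Distinct hyperplanes that meet have independent normals, which proves (N1).

The witnesses of a node form a relatively open subset of its hyperplane. If this set is nonempty and $\langle v,\psi\rangle$ vanishes on it, then $\langle v,\psi\rangle$ is a multiple of the rule. It has no $\psi_0$ term, so $v=0$. This proves (N3).

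Finally, take a point of the hyperplane that is interior to the region of the node and lies on no descendant's hyperplane. If the leaf values are distinct, it is a witness. ∎

**Lemma 4** (Local geometry). *Let a nondegenerate tree have rules $\theta^*$ and leaf values $c^*$. There are constants $C_0$ and $\beta,r_0\in(0,1)$, and $n$ disjoint balls in $\Omega$, each assigned to a branch node, such that the following hold for all $\theta,\theta'$ within $r_0$ of $\theta^*$.*

*(a) For $t>0$, the band $\{x\in\Omega:|h_{\theta_j}(x)|\le t\}$ has volume at most $C_0t$. Its intersection with the corresponding band of an ancestor has volume at most $C_0t^2$.*

*(b) On a ball $U$ assigned to $j$, the tree $\theta$ uses two fixed leaves, chosen by the sign of $h_{\theta_j}$. Their values under $c^*$ differ by at least $\beta$.*

*(c) For $0<t\le r_0$, consider the **half-bands** $U\cap\{0\le h_{\theta_j}\le t\}$ and $U\cap\{-t\le h_{\theta_j}<0\}$. Each has volume at least $\beta t$ inside the concentric ball of half the radius.*

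*(d) If $|\theta'-\theta|\ge2t/\beta>0$, then $h_{\theta'_j}-h_{\theta_j}$ has constant sign on some ball assigned to some $j$. One of the two half-bands of that ball changes side entirely when $\theta$ is replaced by $\theta'$.*

**Proof.** By (N1), a rule that vanishes at a point of $\Omega$ can be completed to a local coordinate system there. So can a rule and an ancestor that both vanish. The Jacobians are bounded above and below, uniformly for $\theta$ near $\theta^*$. Near a point where a rule does not vanish, it stays bounded away from zero. Covering $\Omega$ by finitely many such neighbourhoods proves (a).

For each node choose $g$ witnesses with independent vectors $\psi(x)$, and centre small balls at them. A point is a witness of at most one node, so the balls can be made disjoint. Continuity gives (b), and the local coordinates give (c).

By independence, for small $\beta$ every $v$ satisfies $|\langle v,\psi(x)\rangle|\ge2\beta|v|$ at one of the chosen witnesses of the node. If the balls are small enough, $\langle v,\psi\rangle$ has constant sign and absolute value at least $\beta|v|$ on that ball. Apply this to a block $v=\theta'_j-\theta_j$ with $|v|=|\theta'-\theta|$. The rule then changes by at least $2t$ in one direction throughout the ball, which proves (d). ∎

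### 5.2 Regular distributions

A distribution of $(X,Y)$ is *admissible* if, for some $\rho>0$, $X$ has a density $p$ on $\Omega$ with $\rho\le p\le1/\rho$, and $\operatorname{Var}(Y\mid X)\ge\rho$. Write $m(x)=\mathbb E[Y\mid X=x]$. The *risk* of a tree is
$$R(T)=\int(T^2-2Tm)\,p+\lambda|T|.$$
This is the expectation of $E(T)/N$, less the constant $\mathbb EY^2$. As with $L$, we write $R(\theta)$ when the leaf values are chosen optimally. Zero sets of rules have volume zero, so the risk is continuous in all parameters. It attains its minimum $R^*$ at the *risk-optimal* trees.

**Definition** (Regular distribution). An admissible distribution is *regular* for $\mathcal S$ and $\lambda$ if every risk-optimal tree is nondegenerate and has *quadratic growth*. The latter means that its parameter $\theta^*$ satisfies $R(\theta)\ge R^*+\gamma|\theta-\theta^*|^2$ for some $\gamma>0$ and all $\theta$ near $\theta^*$ in the same skeleton.

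Our first example is the usual synthetic benchmark, in which a ground-truth tree is observed through label noise.

**Theorem 5** (Noisy hypersurface trees are regular). *Let $\lambda=0$, and let $T_0\in\mathcal S(K,d)$ be a classification tree with $K$ rules of type $M$. Suppose that the rules are irreducible of degree $M$, that they satisfy (N1) for all pairs of nodes, and that every node has a witness. Let $X$ have a density bounded above and below by positive constants. If $\epsilon\le\Pr(Y\ne T_0(X)\mid X)\le\frac12-\epsilon$ for some $\epsilon>0$, then the distribution is regular.*

**Proof.** Admissibility is immediate. Since $R(T)-R(T_0)\ge2\epsilon\Pr(T(X)\ne T_0(X))$, a risk-optimal tree $T$ equals $T_0$ almost everywhere.

Near a witness of a rule $h$, the function $T_0$ jumps across a smooth $(D-1)$-dimensional patch of $\{h=0\}$. A polynomial of degree at most $M$ that is not a multiple of $h$ is coprime to $h$. It therefore vanishes on a subset of the patch of dimension at most $D-2$. If no rule of $T$ were a multiple of $h$, then $T$ would be constant near some point of the patch, which is impossible.

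Hence $T$ uses each of the $K$ rules exactly once, up to scaling. This gives (N1). It also gives (N2), because removing a null leaf would leave a risk-optimal tree with $K-1$ rules. Points of the patch that lie on no other rule are witnesses in $T$. Only multiples of $h$ vanish on all of them, which gives (N3) as in Lemma 3.

Finally, Lemma 4(b)–(d) with $t=\beta|\theta-\theta^*|/2$ shows that a nearby tree differs from $T$ with probability at least $|\theta-\theta^*|/C$. This implies quadratic growth. ∎

### 5.3 Almost every distribution is regular

We now drop any relation between the labels and a tree. Let $\phi_1,\phi_2,\dots:\Omega\to[0,1]$ be the products of one-dimensional hat functions, at all dyadic scales and positions. We use two properties. Their span is uniformly dense in the continuous functions, and every ball in $\Omega$ contains the support of one of them.

Fix any density $p$ bounded above and below by positive constants. Fix numbers $\alpha_k>0$ with an arbitrarily small sum $\alpha$, and any measurable $m_0:\Omega\to[\alpha,1-\alpha]$. Draw $a_k$ independently and uniformly from $[-\alpha_k,\alpha_k]$, and put
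$$m_a=m_0+\sum_ka_k\phi_k.$$
We write $R_a$ for the resulting risk. "Almost every distribution" means almost every $a$, for *each* such $p$ and $m_0$. This follows the notion of prevalence of Hunt et al. (1992).

Generic linear perturbations are known to produce quadratic growth in other settings (see Drusvyatskiy et al., 2016). We use Alexandrov's theorem: a convex function on $\mathbb R^J$ has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4).

**Lemma 6** (Growth is generic). *For any search space and almost every $a$, every nondegenerate risk-optimal tree has quadratic growth.*

**Proof.** The function $V(a)=-\min_TR_a(T)$ is convex and Lipschitz on summable sequences. Apply Alexandrov's theorem in the first $J$ coordinates, and then Fubini's theorem. For almost every $a$ and every $J$, there is a constant $C_J$ such that
$$V(a+b)+V(a-b)-2V(a)\le C_J\|b\|_2^2\qquad\text{for all }b\in\mathbb R^J.$$
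Large $b$ are covered by the Lipschitz property.

Fix such an $a$ and a risk-optimal tree $T^*$. Let $\Phi(T)=\big(\int T\phi_kp\big)_{k\le J}$. For any tree $T$,
$$V(a+b)\ge-R_a(T)+2\langle b,\Phi(T)\rangle,\qquad V(a-b)\ge-R_a(T^*)-2\langle b,\Phi(T^*)\rangle.$$
Adding these inequalities and choosing $b=(\Phi(T)-\Phi(T^*))/C_J$ gives
$$R_a(T)-R_a(T^*)\ge\|\Phi(T)-\Phi(T^*)\|_2^2/C_J.\tag{2}$$

Now let $T^*$ be nondegenerate, with parameters $(\theta^*,c^*)$. Let $T$ have the same skeleton and parameters $(\theta,c)$, with $\theta$ near $\theta^*$. Put $\varrho=|\theta-\theta^*|+|c-c^*|$. By Lemma 4(a), $\int|T-T^*|p\le C\varrho$. We construct finitely many continuous test functions $\chi\ge0$.

For each leaf $\ell$, take a nonzero $\chi$ supported in a ball that stays inside that leaf for $\theta$ near $\theta^*$. Then $\big|\int(T-T^*)\chi p\big|\ge|c_\ell-c^*_\ell|/C$.

For each ball of Lemma 4, take $\chi$ supported in it and equal to $1$ on the ball of half the radius. Let $T^\circ$ have parameters $(\theta,c^*)$. On the ball given by Lemma 4(d), $T^\circ-T^*$ does not change sign, and its absolute value is at least $\beta$ on a half-band with $t=\beta|\theta-\theta^*|/2$. Since $|T-T^\circ|\le|c-c^*|$ everywhere,
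$$\Big|\int(T-T^*)\chi p\Big|\ge|\theta-\theta^*|/C-C|c-c^*|.$$

Together these bounds give $\max_\chi\big|\int(T-T^*)\chi p\big|\ge\varrho/C$. Changing each $\chi$ uniformly by at most $\epsilon$ changes the integrals by at most $C\epsilon\varrho$. So we may replace the test functions by elements of the span of $\phi_1,\dots,\phi_J$, for some $J$. It follows that $\|\Phi(T)-\Phi(T^*)\|_2\ge\varrho/C$, and (2) completes the proof. ∎

**Lemma 7** (Distinct leaf values). *In regression, for almost every $a$, no risk-optimal tree has two non-null leaves with equal values.*

**Proof.** Choose a dyadic cube $B$ of some skeleton and two leaves $\ell\ne\ell'$. Choose indices $k,k'$ such that the supports of $\phi_k$ and $\phi_{k'}$ lie in $\ell$ and $\ell'$ respectively, for every $\theta\in B$. Let $\mathcal C$ be the set of trees in $B$ with $c_\ell=c_{\ell'}$. Countably many such sets cover all the trees in question. It therefore suffices to show that the closed set $\mathcal A=\{a:\mathcal C\text{ contains a risk-optimal tree}\}$ has probability zero.

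Adding a multiple of $\phi=\phi_k/\!\int\!\phi_kp-\phi_{k'}/\!\int\!\phi_{k'}p$ to $m_a$ changes the risk of no tree in $\mathcal C$. Suppose that $m_a$ and $m_a+t\phi$ both come from $\mathcal A$. Then a tree of $\mathcal C$ that is risk-optimal for one is risk-optimal for both. Its value at $\ell$ equals the $p$-weighted mean of each function on that leaf. These means differ by $t/\Pr(X\in\ell)$, so $t=0$.

Thus $\mathcal A$ meets each line in this direction at most once, and Fubini's theorem applies. ∎

**Theorem 8** (Regularity is generic). *For almost every $a$, every admissible distribution with density $p$ and regression function $m_a$ is regular for each of the following problems:*

1. *regression over $\mathcal S(K,d)$ with axis-parallel or hyperplane rules and a fixed $\lambda\ge0$;*
2. *classification over $\mathcal S(K,d)$ with axis-parallel rules and a fixed $\lambda>0$;*
3. *classification over chains of at most $K$ hyperplanes with a fixed $\lambda>0$.*

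*In cases 2 and 3 we may take $\lambda=0$ whenever no risk-optimal tree has a null leaf. This holds, for example, if $K$ splits achieve lower risk than $K-1$.*

**Proof.** By Lemmas 3 and 6, it suffices to show that a risk-optimal tree has no null leaf and has a witness at every node. *Pruning* a null leaf, by replacing its parent with its sibling, changes the predictions only on a set of volume zero. So there are no null leaves when $\lambda>0$, or when $K-1$ splits are worse than $K$.

*Case 1.* Suppose that $\lambda=0$ and a null leaf exists. Prune until none remains. The result is risk-optimal and has fewer than $K$ splits. It has a leaf of depth less than $d$, because the last pruning moved a subtree up. Split that leaf into two non-null leaves with the same value. This contradicts Lemma 7. Hence no leaf is null, all leaf values are distinct, and Lemma 3 supplies the witnesses.

*Case 2.* Suppose that a node with threshold $t_0$ on coordinate $i$ has no witness. By (N2), the thresholds on coordinate $i$ are above $t_0$ in its upper subtree and below $t_0$ in its lower subtree. Let $t_1$ be the smallest such threshold in the upper subtree, or the upper end of the node's box if there is none.

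Between $t_0$ and $t_1$, the prediction of neither subtree depends on coordinate $i$. Since there is no witness, the two subtrees agree almost everywhere on this slab of the box. Raising the threshold to $t_1$ then preserves the risk and creates a null leaf, a contradiction.

*Case 3.* Suppose that node $j$ has no witness. Its children are a leaf with label $b$ and a subtree $T_1$. Extend $T_1$ to the whole region of $j$. Each extended leaf is convex and has positive volume on the side of $T_1$.

If an extended leaf with label $1-b$ also had positive volume on the other side, its interior would meet the hyperplane at a witness. So $T_1$ predicts $b$ almost everywhere on the other side. Replacing rule $j$ by a constant that sends everything to $T_1$ preserves the risk and creates a null leaf, a contradiction. ∎

## 6 Complexity on sampled data

Fix a regular distribution, and let the data be $N$ independent samples from it, with $N$ large. By Theorem 2, we can fix $A$ such that both the worst-case running time and the number of cells are at most $N^A$.

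### 6.1 Typical samples

The relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) give the following for a class of sets of finite VC dimension. With probability at least $1-N^{-A}$, every set $S$ in the class contains $N\Pr(S)+O\big(\sqrt{N\Pr(S)\log N}+\log N\big)$ sample points.

Let $S\subseteq\Omega$ range over the Boolean combinations of at most $4K$ polynomial inequalities whose degree is at most the largest degree of a rule. These sets have finite VC dimension, and so do the sets $S\times(t,1]$. Integrating over $t$, we find that with probability at least $1-N^{-A}$, for all such $S$ and $b\in\{0,1\}$,
$$\Big|\sum_{x_i\in S}y_i^b-N\,\mathbb E[Y^b\mathbf 1_{X\in S}]\Big|\le C\big(\sqrt{N\Pr(S)\log N}+\log N\big).\tag{3}$$
Here $y^0=1$. We call a sample *typical* if (3) holds. On typical samples, uniformly over pairs of trees,
$$E(T)-E(T')=N\big(R(T)-R(T')\big)+o(N).\tag{4}$$

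By quadratic growth and compactness, there are finitely many risk-optimal pairs $(\sigma,\theta^*)$. Around each, take the neighbourhood $\Theta=\{\theta\in[-1,1]^n:|\theta-\theta^*|\le r\}$. Choose $r\le r_0$ so small that three conditions hold throughout $\Theta$:

- the growth inequality is valid;
- every leaf has probability at least $1/C$;
- in regression, the mean of $Y$ on each leaf $\ell$ is within $\eta/2$ of $c^*_\ell$.

Here $\eta=\beta\beta_1/(8C_2)$, with $\beta_1=\rho^2\beta/2$ and $C_2=2KC_0/\rho$. These constants do not depend on $r$.

**Lemma 9** (Cube-root localization). *On typical samples, every $\theta\in\Theta$ satisfies*
$$L(\theta)-\min_\Theta L\ge\tfrac\gamma2N|\theta-\theta^*|^2-CN^{1/3}\log N.$$

**Proof.** Let $z(\theta)$ have entries $z_{\ell,b}=\mathbb E[Y^b\mathbf 1_{X\in\ell}]$, and let $z(\theta)+e(\theta)$ be its empirical version. Up to terms independent of $\theta$, we have $R=F(z)$ and $L=NF(z+e)$. In classification $F$ is linear. In regression $F(z)=-\sum_\ell z_{\ell,1}^2/z_{\ell,0}$. Leaf probabilities are bounded below, so the first two derivatives of $F$ are bounded in the relevant range.

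Put $t=|\theta-\theta^*|$. By Lemma 4(a), each leaf changes by a set of probability at most $Ct$. Thus $|z(\theta)-z(\theta^*)|\le Ct$, and (3) gives
$$N|e(\theta)-e(\theta^*)|\le C\big(\sqrt{Nt\log N}+\log N\big),\qquad N|e(\theta^*)|\le C\sqrt{N\log N}.$$
The difference $L(\theta)-L(\theta^*)$ deviates from $N(R(\theta)-R^*)$ by at most $CN\big(|e(\theta)-e(\theta^*)|+t|e(\theta^*)|\big)$. Therefore
$$L(\theta)-L(\theta^*)\ge\gamma Nt^2-C\sqrt{Nt\log N}-C\log N.$$
The last two terms total at most $\frac\gamma2Nt^2+CN^{1/3}\log N$. ∎

### 6.2 Isolation below the cube-root scale

A cell $B\subseteq\Theta$ is *$\tau$-good* if $\min_BL\le\min_\Theta L+\tau$. Lemma 9 does not distinguish cells within distance $N^{-1/3}$ of $\theta^*$.

To count the good ones, we change a few labels in favour of a given cell. The change barely affects the law of the sample, but if the cell was good, it moves the optimum close to that cell. The optimum can be close to only a few cells at once, so few cells are good.

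**Lemma 10** (Isolation). *Fix a constant $C_1$ and a level with $\delta\le N^{-1/3}$. Put $\tau=C_1\sqrt{N\delta}\log N$. The expected number of $\tau$-good cells of this level in $\Theta$ is $O(\log^{4n}N)$, uniformly in the level.*

**Proof.** We may assume $n\ge1$. Put
$$\Delta=\delta\log^4N,\qquad q=(N\Delta\log N)^{-1/2},\qquad H=qN\Delta=\sqrt{N\delta}\,\log^{3/2}N.$$
Since $N\delta>1/2$, both $\tau$ and $\log N$ are $o(H)$.

For a cell $B\subseteq\Theta$, let $\mathcal E_B$ be the event that every minimizer of $L$ over $\Theta$ lies within $2\Delta/\beta$ of $\theta^B$. A minimizer always exists, so for every sample
$$\sum_B\mathbf 1[\mathcal E_B]\le\big(4\Delta/(\beta\delta)+1\big)^n=O(\log^{4n}N).\tag{5}$$

*Step 1: a second sample.* Fix $B$. Let $S$ be the union of the $2n$ half-bands of Lemma 4 for $\theta=\theta^B$ and $t=\Delta$. For $x\in S$, put $\xi(x)=1$ if $\theta^B$ sends $x$ to the leaf with the larger value of $c^*$ among the two leaves of its ball. Put $\xi(x)=-1$ otherwise.

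Independently for each $i$ with $x_i\in S$, do the following with probability $q$. Draw a fresh label $y_i^\circ$ from the law of $Y$ given $x_i$. Set $y_i'=\max(y_i,y_i^\circ)$ if $\xi(x_i)=1$, and $y'_i=\min(y_i,y_i^\circ)$ otherwise. In all other cases set $y'_i=y_i$.

The changes $\varepsilon_i=y'_i-y_i$ satisfy $\varepsilon_i=\xi(x_i)|\varepsilon_i|$ on $S$. We write $E'$, $L'$ and $\Pr'$ for the objectives and the law of the second sample.

*Step 2: the two laws are comparable.* The law of the maximum or minimum of two independent copies is at most twice the law of one copy. So one new observation has density $1+q\zeta$ with respect to an old one, where $|\zeta|\le1$, $\mathbb E\zeta=0$, and $\zeta=0$ off $S$.

Let $\nu=\log N$, so that $\nu q\le1$. Using $e^t\le1+t+t^2$ for $|t|\le1$, we get
$$\mathbb E(1+q\zeta)^\nu\le\mathbb Ee^{\nu q\zeta}\le1+\nu^2q^2\Pr(S)\le1+C\nu^2q^2\Delta.$$
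The likelihood ratio of the whole sample thus has $L^\nu$ norm at most $\exp(C\nu q^2N\Delta)=e^C$. Hölder's inequality gives
$${\Pr}'(\mathcal E_B)\le e^C\Pr(\mathcal E_B)^{1-1/\nu}\le e^{C+A}\big(\Pr(\mathcal E_B)+N^{-A}\big).\tag{6}$$
The last step uses $t^{-1/\nu}\le e^A$ for $t\ge N^{-A}$.

*Step 3: the size of the change.* For $x_i\in S$,
$$q\ \ge\ \mathbb E\big[|\varepsilon_i|\,\big|\,x_i\big]=\tfrac q2\,\mathbb E\big[|y_i^\circ-y_i|\,\big|\,x_i\big]\ \ge\ q\operatorname{Var}(Y\mid x_i)\ \ge\ q\rho.$$
Call $x\in S$ *central* if $|h_{\theta^B_j}(x)|\le G\delta$, where $j$ is the node of its ball. The $|\varepsilon_i|$ are independent and lie in $[0,1]$. By Lemma 4(a), (c) and Chernoff's inequality, the following hold together with probability at least $1-N^{-A}$:

- the sum of $|\varepsilon_i|$ over each half-band is at least $\beta_1H$;
- the sum over all points is at most $C_2H$;
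- the sum over central points is $O(H/\log^4N+\log N)=o(H)$.

*Step 4: a good cell attracts the optimum.* Assume these three bounds, and assume that the first sample is typical. Since $H=o(N)$, the optimal leaf values at any point of $\Theta$ are within $\eta$ of $c^*$, for either sample.

Suppose that $B$ is $\tau$-good for the first sample, and let $T$ be its best tree for that sample. Take any $\theta'\in\Theta$ with $|\theta'-\theta^B|\ge2\Delta/\beta$. Let $T'$ be the tree at $\theta'$ whose leaf values are optimal for the second sample. Expanding the squares gives
$$E'(T')-E'(T)=E(T')-E(T)+2\sum_{x_i\in S}|\varepsilon_i|\,\xi(x_i)\big(T(x_i)-T'(x_i)\big).\tag{7}$$
Since $B$ is good, $E(T')-E(T)\ge-\tau$.

A noncentral point of $S$ reaches the same leaf under $T$ as under $\theta^B$. By Lemma 4(b), its factor $\xi\cdot(T-T')$ is at least $\beta-2\eta$ if $\theta'$ sends it to the other leaf, and at least $-2\eta$ otherwise. At a central point the factor is at least $-1$.

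By Lemma 4(d), $\theta'$ sends an entire half-band to the other leaf. The sum in (7) is therefore at least
$$\beta\beta_1H-2\eta C_2H-o(H)\ge\beta\beta_1H/2.$$
Hence $L'(\theta')-\min_BL'\ge\beta\beta_1H-\tau>0$. This holds for all such $\theta'$, so the second sample lies in $\mathcal E_B$.

*Step 5: summation.* We have shown that $\Pr(B\text{ is }\tau\text{-good})\le\Pr'(\mathcal E_B)+2N^{-A}$. Apply (6), sum over the at most $N^A$ cells, and use (5). ∎

### 6.3 The main theorem

**Theorem 11** (Expected complexity of the ODT problem). *Fix a search space and $\lambda\ge0$. The algorithm $\mathit{odt}$ returns an optimal tree on every input. On $N$ independent samples from a regular distribution, its expected running time is*
$$O(N)\quad\text{if }G=1,\qquad\qquad O\big(N^{(G+1)/3}\log^{4GK+3}N\big)\quad\text{if }G\ge2.$$
*In particular, these bounds hold in the settings of Theorems 5 and 8.*

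**Proof.** Exactness is Theorem 2. Atypical samples contribute at most $N^{-A}N^A=1$ to the expected time, so we consider typical samples.

*Step 1: the first levels.* Let $\omega(t)$ be the supremum of $\Pr(|h_w(X)|\le t)$ over all charts and parameters $w$. The parameter cubes are compact and zero sets have volume zero, so $\omega(t)\to0$ as $t\to0$. By Lemma 1 and (3), every cell of side $\delta$ has gap at most $K(K+2)\omega(G\delta)N+o(N)$.

There is an $\epsilon>0$ such that every parameter with risk at most $R^*+2\epsilon$ lies within $r/2$ of a risk-optimal parameter of the same skeleton. Fix a level $k_0$ at which $\delta\le r/2$ and $2K(K+2)\omega(G\delta)\le\epsilon$. By Theorem 2 and (4), each survivor of that level contains a parameter with risk at most $R^*+\epsilon+o(1)$. It therefore lies inside one of the neighbourhoods $\Theta$, and so do all later candidates. Since $k_0$ is constant, the levels up to $k_0$ take $O(N)$ time.

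*Step 2: the gap at later levels.* For a cell inside $\Theta$, Lemma 4(a) and (3) give
$$u\le C(N\delta+\log N),\qquad u_2\le C(N\delta^2+\log N),\qquad v_j(B')\le C(N\delta2^{-s}+\log N).$$
Moreover, $N_\ell+u$ is at least the number of points in leaf $\ell$ under $\theta^B$, which is at least $N/C$. Hence $\kappa\le C(N\delta^2+1)$. By Lemma 1, (1) and Theorem 2, every survivor after level $k_0$ is $\tau$-good for
$$\tau=C\big(N\delta^2+\sqrt{N\delta}+\log N\big).$$

*Step 3: the number of survivors.* There are three ranges.

- If $\delta\ge N^{-1/4}$, then $\tau+N^{1/3}\log N\le CN\delta^2$. By Lemma 9, every survivor is within $C\delta$ of some $\theta^*$. There are $O(1)$ survivors.
- If $N^{-1/3}<\delta<N^{-1/4}$, then Lemma 9 gives the distance $C\delta\sqrt{\log N}$. There are $O(\log^{GK/2}N)$ survivors.
- If $\delta\le N^{-1/3}$, then $\tau\le C_1\sqrt{N\delta}\log N$. By Lemma 10, the expected number of survivors is $O(\log^{4GK}N)$.

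Each survivor produces at most $2^{GK}$ candidates.

*Step 4: the total cost.* A candidate inherits the unsettled points of its parent. By Lemma 1 and (1), processing it takes
$$O\big((N\delta+\log N)(s+1)2^{s(G-1)}\big)$$
time. At the last level $u=O(\log N)$, so the calls to $\mathit{solve}$ take polylogarithmic expected time in total.

If $G=1$, the levels with $\delta\ge N^{-1/4}$ cost $O\big(\sum_kN2^{-k}(k+1)\big)=O(N)$. The remaining levels cost $\tilde O(N^{3/4})$ in expectation.

If $G\ge2$, then (1) gives
$$N\delta\,2^{s(G-1)}\le C\min\big(N\delta^{2-G},\,(N\delta)^{(G+1)/2}\big)\le CN^{(G+1)/3}.$$
Here we use the first term for $\delta\ge N^{-1/3}$ and the second otherwise. A candidate thus costs $O(N^{(G+1)/3}\log^2N)$. Multiplying by the expected number of candidates and the $O(\log N)$ levels completes the proof. ∎

The formulation of He (2025a) also requires at least $N_{\min}$ points in each leaf. For $N_{\min}=o(N)$, Theorem 11 extends to this constraint. Run $\mathit{odt}$, and use exhaustive search only if its output violates the constraint. On a typical sample the output lies in some $\Theta$, where each leaf has at least $N/C$ points. With $A$ large enough, the fallback adds $O(1)$ expected time.

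## 7 Conclusion

On regular distributions, the size and depth of the tree do not affect the exponent of $N$ in the expected cost of the ODT problem, even when optimality is proved for the data at hand. Geometry limits the interaction between splits to a second-order number of points. Label noise limits the number of nearly optimal cells at the scales where the risk no longer separates them. The distribution affects only the running time, never the correctness of the answer.

Three questions remain open. The first concerns degenerate optima, such as a classification tree that spends spare splits on noise, or a hyperplane that separates no two different predictions. The second is whether the exponent $(G+1)/3$ can be lowered by an algorithm that never errs. The third is practical: we have not implemented the factorized bound, and its value inside existing solvers remains to be measured.
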